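# Short Proofs of the Main Theorems on Least Deviation Decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Luc, Martínez-Legaz and Seeger proved that two closed convex cones in a real Hilbert space are mutually polar exactly when their least deviation function equals the norm, and that the least deviation decomposition is then Moreau's. We derive both directions, together with uniqueness, from a single one-line inequality. The only other ingredient is the classical nearest point argument, which is included. No theorem is quoted, and the proof applies to arbitrary nonempty closed sets. We also obtain their $\epsilon$-subdifferential formula from one separation of two convex sets, without subdifferential calculus. This second proof applies to nonempty convex sets in any real normed space, at any point that has a least deviation decomposition.

*Keywords:* Least deviation decomposition, polar cones, Moreau decomposition, $\epsilon$-subdifferential

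*2020 Mathematics Subject Classification:* 41A65, 46C05, 52A41

## 1. Introduction

In [3], Luc, Martínez-Legaz and Seeger proposed to split a vector along two sets by making the two summands as close to each other as possible. We recall their definition. Given nonempty subsets $K_1,K_2$ of a real normed space $H$, put

$$D(z):=\{(y_1,y_2)\in K_1\times K_2:\ y_1+y_2=z\},$$

$$f(z):=\inf\{\|y_1-y_2\|:\ (y_1,y_2)\in D(z)\},$$

with $\inf\emptyset=+\infty$.

**Definition 1.1 ([3]).** The function $f$ is the *least deviation function*. A pair in $D(z)$ attaining the infimum is a *least deviation decomposition* of $z$.

The work [3] culminates in its Theorem 8.7, which we regard as its main theorem. For closed convex cones in a Hilbert space, it says that $f=\|\cdot\|$ characterizes mutual polarity, and it identifies the least deviation decomposition of a polar pair with the orthogonal decomposition of Moreau [6]. Other converses of Moreau's theorem have since been found by Soltan [11] and by Németh and Németh [7]. These do not involve $f$, and we know of no proof of Theorem 8.7 besides the original one.

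That proof treats the two directions by different means. One direction quotes Moreau's theorem and passes through Propositions 8.5 and 8.6 of [3], which rest on the auxiliary maximization problem of Proposition 2.6. The other starts from a least deviation decomposition, so it requires the existence theory of Proposition 2.3 and Corollary 2.4.

Here one inequality, Lemma 2.1, serves in both directions and also gives uniqueness. It holds for every admissible pair, so one can take the infimum without knowing that it is attained. The auxiliary problem and the existence theory are then unnecessary, and so is the assumption of convexity. From Moreau's theorem we need only the existence of an orthogonal decomposition, which we prove in the classical way.

Two further results of [3] are stated as theorems, both for closed convex sets in a reflexive Banach space. Theorem 5.2 computes the $\epsilon$-subdifferential of $f$ by the calculus rules for images, sums, compositions and products. Theorem 6.1 gives optimality conditions. We prove the first by a single separation, with neither reflexivity nor closedness, and deduce the second.

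The remaining sections are:

Section 2. Least deviation and mutual polarity.
Section 3. Approximate subgradients of the least deviation function.
Section 4. Complementary results.

Section 2 contains the whole proof of the main theorem and does not depend on the later sections.

## 2. Least Deviation and Mutual Polarity

In this section $H$ is a real Hilbert space. The polar of a nonempty set $K\subseteq H$ is the closed convex cone

$$K^-:=\{x\in H:\ \langle x,y\rangle\le 0\ \text{ for all } y\in K\}.$$

Expanding the squares gives

$$\|y_1-y_2\|^2=\|y_1+y_2\|^2-4\langle y_1,y_2\rangle. \tag{2.1}$$

**Lemma 2.1.** *Let $K_1,K_2\subseteq H$ be nonempty. Suppose that $z=p+q$ with $p\in K_2^-$, $q\in K_1^-$ and $\langle p,q\rangle=0$. Then*

$$\|y_1-y_2\|^2\ \ge\ \|z\|^2+4\|y_1-p\|^2\qquad\text{for all }(y_1,y_2)\in D(z). \tag{2.2}$$

**Proof.** Since $y_1-p=q-y_2$ and $\langle p,q\rangle=0$,

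$$\|y_1-p\|^2=\langle y_1-p,\,q-y_2\rangle=\langle y_1,q\rangle+\langle p,y_2\rangle-\langle y_1,y_2\rangle\le-\langle y_1,y_2\rangle .$$

Insert this in (2.1). □

Special cases of this computation are known. For mutually polar cones, (2.2) is Carlier's sharpened Fenchel–Young inequality [1] applied to an indicator function. The case in which one of $p,q$ vanishes and $\langle y_1,y_2\rangle=0$ occurs in the proofs of [3, Theorem 8.7] and [11, Theorem 1.4]. What matters below is that the lemma assumes no relation between $K_1$ and $K_2$, and no optimality of $(y_1,y_2)$.

The next lemma is the existence part of Moreau's theorem [6], with its standard proof.

**Lemma 2.2.** *Let $K\subseteq H$ be a nonempty closed convex cone and let $z\in H$. There is a point $p\in K$ nearest to $z$, and $q:=z-p$ satisfies $q\in K^-$ and $\langle p,q\rangle=0$.*

**Proof.** Choose $p_n\in K$ with $\|z-p_n\|\to d:=\operatorname{dist}(z,K)$. As $(p_n+p_m)/2\in K$, the parallelogram law gives

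$$\|p_n-p_m\|^2\le 2\|z-p_n\|^2+2\|z-p_m\|^2-4d^2\longrightarrow0 .$$

So $p_n$ converges to a nearest point $p\in K$. Let $y\in K\cup\{-p\}$. For $0<t\le1$ one has $p+ty\in K$, hence $\|q-ty\|^2\ge\|q\|^2$, that is, $2\langle q,y\rangle\le t\|y\|^2$. Thus $\langle q,y\rangle\le0$. This shows that $q\in K^-$, and the choices $y=\pm p$ give $\langle p,q\rangle=0$. □

We can now prove Theorem 8.7 of [3], including the extension in its Remark 8.8 and the conclusion drawn after it.

**Theorem 2.3.** *Let $K_1,K_2$ be nonempty closed subsets of a real Hilbert space $H$. The statements*

(i) *$K_1=K_2^-$ and $K_2=K_1^-$;*

(ii) *$f(z)=\|z\|$ for all $z\in H$;*

(iii) *for every $z\in H$, some $(y_1,y_2)\in D(z)$ satisfies $\|y_1-y_2\|=\|z\|$;*

(iv) *for every $z\in H$, some $(y_1,y_2)\in D(z)$ satisfies $\langle y_1,y_2\rangle=0$*

*are related by* (i) ⇔ (ii) ⇒ (iii) ⇔ (iv). *Under* (i), *every $z\in H$ has exactly one least deviation decomposition. It is the only orthogonal pair in $D(z)$, that is, the Moreau decomposition of $z$.*

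**Proof.** (iii) ⇔ (iv). This is (2.1).

(i) ⇒ (ii), (iv) and the last assertion. The set $K_1=K_2^-$ is a closed convex cone. By Lemma 2.2, any $z$ can be written as $p+q$ with

$$p\in K_1=K_2^-,\qquad q\in K_1^-=K_2,\qquad \langle p,q\rangle=0 .$$

Thus $(p,q)\in D(z)$, and $\|p-q\|=\|z\|$ by (2.1). By (2.2), every other pair in $D(z)$ has deviation strictly larger than $\|z\|$, so it is neither optimal nor orthogonal.

(ii) ⇒ (i). For $y_1\in K_1$ and $y_2\in K_2$ one has $\|y_1+y_2\|=f(y_1+y_2)\le\|y_1-y_2\|$, so $\langle y_1,y_2\rangle\le0$. Hence $K_1\subseteq K_2^-$. Now let $z\in K_2^-$. Apply (2.2) with $(p,q)=(z,0)$ and take the infimum over $D(z)$:

$$\|z\|^2=f(z)^2\ \ge\ \|z\|^2+4\operatorname{dist}(z,K_1)^2 .$$

Since $K_1$ is closed, $z\in K_1$. Therefore $K_1=K_2^-$, and $K_2=K_1^-$ by symmetry. □

**Remark 2.4.** The proof of (ii) ⇒ (i) works in any real inner product space. In the other direction, the use of completeness in Lemma 2.2 cannot be avoided. Equip $C[-1,1]$ with the $L^2$ inner product, and let $K_1$ and $K_2$ consist of the functions vanishing on $[-1,0]$ and on $[0,1]$, respectively. These subspaces are mutually polar, but the constant function $1$ is not in $K_1+K_2$.

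**Remark 2.5.** The proof in [3] mentions that the decomposition in (iii) is unique. Theorem 2.3 confirms this under (i). Without (i) it can fail: if $K_1=K_2=H$ and $z\neq0$, both $(z,0)$ and $(0,z)$ qualify.

## 3. Approximate Subgradients of the Least Deviation Function

Now let $H$ be a real normed space, with dual $H^*$ and dual norm $\|\cdot\|_*$. Let $K_1,K_2\subseteq H$ be nonempty convex sets, with support functions $\sigma_i(v):=\sup_{y\in K_i}\langle v,y\rangle$. We use the identity

$$\langle w,y_1+y_2\rangle-\langle u,y_1-y_2\rangle=\langle w-u,y_1\rangle+\langle w+u,y_2\rangle . \tag{3.1}$$

The only result quoted in this section is the separation theorem [9, Theorem 3.4(a)]: *if $C$ and $E$ are disjoint nonempty convex subsets of a real normed space and $E$ is open, there are a continuous linear functional $\ell$ and a number $\gamma$ such that $\ell\le\gamma$ on $C$ and $\ell>\gamma$ on $E$.*

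**Lemma 3.1.** *For $w\in H^*$ and $c\in\mathbb R$, the following are equivalent:*

(a) *$\langle w,y_1+y_2\rangle-\|y_1-y_2\|\le c$ for all $(y_1,y_2)\in K_1\times K_2$;*

(b) *$\sigma_1(w-u)+\sigma_2(w+u)\le c$ for some $u\in H^*$ with $\|u\|_*\le1$.*

**Proof.** (b) ⇒ (a). Use (3.1) and $\langle u,y_1-y_2\rangle\le\|y_1-y_2\|$.

(a) ⇒ (b). By (a), the convex set

$$C:=\{(y_1-y_2,\ \langle w,y_1+y_2\rangle-c):\ y_1\in K_1,\ y_2\in K_2\}\subseteq H\times\mathbb R$$

misses the open convex set $E:=\{(x,r):r>\|x\|\}$. Separate them by $\ell(x,r)=sr-\langle u,x\rangle$ and $\gamma$. A point of $C$ enters $E$ when its last coordinate is increased enough, so $s>0$, and we may take $s=1$.

The inequality on $E$ gives $\|x\|-\langle u,x\rangle\ge\gamma$ for all $x\in H$. By homogeneity, $\gamma\le0$ and $\|u\|_*\le1$. Hence $\ell\le0$ on $C$, which says that the left side of (3.1) is at most $c$ on $K_1\times K_2$. Take the supremum of the right side over $y_1$ and $y_2$. □

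The lemma is a special case of the Mazur–Orlicz theorem [4] (see also Simons [10]), and the separation is the one customary in proofs of Fenchel duality. It recovers, with the infimum attained, the conjugacy formula obtained in [3, Proposition 6.3] from a minimax theorem.

For $\bar z\in K_1+K_2$, $(\bar y_1,\bar y_2)\in D(\bar z)$ and $\epsilon,\alpha,\delta\ge0$, write

$$\begin{aligned}
\partial_\epsilon f(\bar z)&:=\{w\in H^*:\ f(z)\ge f(\bar z)+\langle w,z-\bar z\rangle-\epsilon\ \text{ for all } z\in H\},\\
N_i(\alpha)&:=\{v\in H^*:\ \sigma_i(v)-\langle v,\bar y_i\rangle\le\alpha\},\\
M(\delta)&:=\{u\in H^*:\ \|u\|_*\le1,\ \ \|\bar y_1-\bar y_2\|-\langle u,\bar y_1-\bar y_2\rangle\le\delta\}.
\end{aligned}$$

Thus $N_i(\alpha)$ is the set of $\alpha$-normals to $K_i$ at $\bar y_i$, denoted $\partial_\alpha\psi_{K_i}(\bar y_i)$ in [3]. The next formula is that of [3, Theorem 5.2], where $\epsilon_1=\delta$ and $\epsilon_2=\alpha_1+\alpha_2$.

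**Theorem 3.2.** *Let $K_1,K_2$ be nonempty convex subsets of a real normed space, and let $(\bar y_1,\bar y_2)$ be a least deviation decomposition of $\bar z$. For every $\epsilon\ge0$,*

$$\partial_\epsilon f(\bar z)=\bigcup_{\substack{\alpha_1,\alpha_2,\delta\ge0\\ \alpha_1+\alpha_2+\delta=\epsilon}}\ \bigcup_{u\in M(\delta)}\ [u+N_1(\alpha_1)]\cap[-u+N_2(\alpha_2)] .$$

**Proof.** By the definition of $f$, the relation $w\in\partial_\epsilon f(\bar z)$ is statement (a) of Lemma 3.1 with

$$c=\langle w,\bar z\rangle-\|\bar y_1-\bar y_2\|+\epsilon .$$

By (3.1) applied to $(\bar y_1,\bar y_2)$, statement (b) says that some $u$ with $\|u\|_*\le1$ satisfies

$$\begin{aligned}
\big[\sigma_1(w-u)-\langle w-u,\bar y_1\rangle\big]&+\big[\sigma_2(w+u)-\langle w+u,\bar y_2\rangle\big]\\
&+\big[\|\bar y_1-\bar y_2\|-\langle u,\bar y_1-\bar y_2\rangle\big]\ \le\ \epsilon .
\end{aligned} \tag{3.2}$$

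The three brackets are nonnegative. So (3.2) holds exactly when they are bounded, in order, by nonnegative numbers $\alpha_1,\alpha_2,\delta$ with sum $\epsilon$. These three bounds read $w-u\in N_1(\alpha_1)$, $w+u\in N_2(\alpha_2)$ and $u\in M(\delta)$. □

## 4. Complementary Results

### 4.1. Recognizing an Optimal Pair

The following corollary contains [3, Theorem 6.1], where $\bar z\in\operatorname{int}K_1+\operatorname{int}K_2$ is assumed.

**Corollary 4.1.** *Let $K_1,K_2$ be nonempty convex subsets of a real normed space, let $\bar z\in(\operatorname{int}K_1)+K_2$, and let $(\bar y_1,\bar y_2)\in D(\bar z)$. This pair is a least deviation decomposition if and only if*

$$[u+N_1(0)]\cap[-u+N_2(0)]\ne\emptyset\quad\text{for some } u\in M(0).$$

**Proof.** If $w$ lies in such an intersection, then (3.2) holds with $\epsilon=0$. This is statement (b) of Lemma 3.1 with $c=\langle w,\bar z\rangle-\|\bar y_1-\bar y_2\|$. Statement (a), restricted to $D(\bar z)$, gives $\|y_1-y_2\|\ge\|\bar y_1-\bar y_2\|$.

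Conversely, suppose the pair is optimal. The function $f$ is convex, as one sees by taking convex combinations of decompositions. Write $\bar z=a+b$ with $a\in\operatorname{int}K_1$ and $b\in K_2$. Then $0\le f(\bar z+h)\le\|a-b\|+\|h\|$ for all small $h$. A proper convex function that is bounded above near a point has a continuous subgradient there [2, Chapter I, Lemma 2.1 and Proposition 5.2]. Hence $\partial_0f(\bar z)\neq\emptyset$, and Theorem 3.2 with $\epsilon=0$ finishes the proof. □

**Remark 4.2.** In [3, (5.7)] the set $M(0)$ is written with $f(\bar z)$ in place of $\|\bar y_1-\bar y_2\|$. The two agree for an optimal pair. For a pair whose optimality is being tested, one must use $\|\bar y_1-\bar y_2\|$, as the proof in [3] implicitly does. Otherwise, for $K_1=K_2=H$, the choice $u=0$ would certify every decomposition.

### 4.2. Orthogonal Decomposition by Separation

Lemma 3.1 can also replace Lemma 2.2 in the proof of Theorem 2.3. Let $K_1,K_2$ be mutually polar cones in a real Hilbert space, identified with its dual. By homogeneity it suffices to decompose a unit vector $z$. By the Cauchy–Schwarz inequality and (2.1),

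$$\langle z,y_1+y_2\rangle\le\|y_1+y_2\|\le\|y_1-y_2\|\qquad\text{on } K_1\times K_2 .$$

Lemma 3.1 gives $u$ with $\|u\|\le1$ and $\sigma_1(z-u)+\sigma_2(z+u)\le0$. Both terms are nonnegative, hence zero. Therefore

$$p:=\tfrac12(z+u)\in K_2^-=K_1,\qquad q:=\tfrac12(z-u)\in K_1^-=K_2 .$$

Finally, $0\ge4\langle p,q\rangle=1-\|u\|^2\ge0$, so $z=p+q$ is an orthogonal decomposition.

For a pair of the form $(K,-K)$, this passage from a norm inequality to a decomposition in the dual space goes back to Ng's duality theory for ordered Banach spaces [8]; see also [5, Theorem 3.7(1)(c)]. With this variant, Theorems 2.3 and 3.2 both follow from Lemmas 2.1 and 3.1.
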